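# Adaptive Gradient Methods Converge Faster than SGD with Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case guarantees for AdaGrad on convex problems have the same dependence on the number of iterations $T$ as those for SGD, even when the model interpolates the data. We show that full-matrix AdaGrad is polynomially faster. For Lipschitz convex losses in $\mathbb R^d$ under interpolation, with no sparsity, curvature or growth assumption, unmodified AdaGrad with a constant step-size converges at rate $O(d^{5/7}T^{-4/7})$. The exponent $4/7$ is exact. On the same class, SGD cannot beat $T^{-1/2}$, even in the plane and with step-sizes chosen in hindsight. Restarts improve AdaGrad's rate to $T^{-2/3}$, with an effective dimension in place of $d$. Adding a search that splits long steps gives $O(d\log T/T)$, whose exponent is optimal. On interpolating sums of $n$ smooth functions, the same method converges at rate $\tilde O(nd^2/T^2)$, without momentum or variance reduction.

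## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) preconditions each step by the inverse square root of the accumulated gradient outer products. Most adaptive optimizers inherit this square root. Vaswani et al. (2020) studied such methods under *interpolation*, where one point minimizes the loss of every training example. Their experiments indicate that both the preconditioner and the step-size rule contribute to faster training. Their rates, however, are no better than those of SGD, and they leave this discrepancy open.

We prove that the square-root preconditioner improves the worst-case *exponent* of convergence. No step-size rule for SGD reproduces the improvement, while a suitable rule for AdaGrad increases it to the optimum.

### 1.1 Background and Contributions

**Constant step-size AdaGrad.** The known worst-case rate for Lipschitz convex losses is $O(\sqrt{d/T})$. For smooth losses with vanishing noise it is $O(1/T)$ (Levy et al., 2018; Vaswani et al., 2020; Ou & Wang, 2026). Both match SGD in $T$. Under sparsity or anisotropy, AdaGrad can improve the constants and the dependence on dimension (Duchi et al., 2011; Liu et al., 2024; Jiang et al., 2024).

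*Contribution.* In Section 3, we prove a $T^{-4/7}$ rate for every Lipschitz convex interpolating problem, and a lower bound with the same exponent. The upper bound appears to be new even for deterministic problems.

**SGD with adaptive step-sizes.** Stochastic line-searches (Vaswani et al., 2019) and Polyak step-sizes (Loizou et al., 2021) exploit interpolation without a preconditioner.

*Contribution.* In Section 4, we show that every scalar step-size rule is limited to $T^{-1/2}$, already in dimension two.

**AdaGrad with adaptive step-sizes.** Under interpolation, each stochastic subgradient defines a halfspace containing the solution. Methods built to use this information have regret $O(d\log T)$ (van Erven & Koolen, 2016; Sakaue et al., 2025), recently reduced to $O(d)$ (Cai et al., 2026) and $O(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026). They use other updates, such as the online Newton step, and their analyses do not cover AdaGrad.

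*Contribution.* In Section 5, we show that AdaGrad's preconditioner suffices for the optimal exponent. Restarts give $T^{-2/3}$, and a search on each sampled loss gives $\tilde O(d/T)$. We do not improve on the dimension dependence of the methods above. In the smooth setting of Vaswani et al. (2020), the same algorithm improves the dependence on $T$ from $1/T$ to $\tilde O(1/T^2)$.

## 2 Problem formulation

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over a compact convex set $X\subset\mathbb R^d$ of diameter at most $D$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $X$ have norm at most $B$. Let $w^*$ be a minimizer, $f^*=f(w^*)$ and $f_i^*=\min_X f_i$. Following Loizou et al. (2021), we measure the violation of interpolation by
$$\sigma^2=\mathbb E_i[f^*-f_i^*].$$
Interpolation means $\sigma=0$. It always holds when $n=1$.

Unless stated otherwise, **we normalize $B=D=1$**. To undo this, multiply errors by $BD$ and replace $\sigma^2$ by $\sigma^2/(BD)$. The letter $C$ denotes absolute constants.

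At iteration $k$, an index $i_k$ is drawn uniformly and independently. An oracle returns some $g_k\in\partial f_{i_k}(w_k)$, and its choice may depend on the past. Writing $\|v\|_A^2=v^\top Av$, AdaGrad performs the update
$$
G_k=\epsilon^2I+\sum_{s\le k}g_sg_s^\top,\qquad A_k=G_k^{1/2},\qquad
w_{k+1}=\arg\min_{w\in X}\ \eta\langle g_k,w\rangle+\tfrac12\|w-w_k\|_{A_k}^2, \tag{1}
$$
where $\epsilon\in(0,1]$. Its output is $\bar w_T=\frac1T\sum_{k\le T}w_k$. This includes the unprojected method under the bounded-iterates assumption of Vaswani et al. (2020): take $X$ to be a ball containing the iterates.

*Table 1: Worst-case rates under interpolation, for fixed $d$.*

| Method | Losses | Rate | Reference |
|---|---|---|---|
| SGD, any step-sizes | Lipschitz | $\Omega(T^{-1/2})$ | Theorem 3 |
| AdaGrad, constant step-size | Lipschitz | $O(T^{-4/7})$, exact exponent | Theorems 1, 2 |
| AdaGrad, restarts | Lipschitz | $O(T^{-2/3})$ | Theorem 4 |
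| AdaGrad, restarts and search | Lipschitz | $\tilde O(1/T)$ | Theorem 5 |
| AdaGrad, restarts and search | smooth | $\tilde O(n/T^{2})$ | Theorem 6 |

## 3 Convergence with a constant step-size

### 3.1 A faster rate for AdaGrad

**Theorem 1 (Constant step-size AdaGrad).** *For any $\eta\in(0,1]$, the update (1) satisfies*
$$
\mathbb E[f(\bar w_T)-f^*]\le C\left(\eta\sqrt{\frac dT}+\frac{d}{\eta^{4/3}T^{2/3}}+\frac{d\,\sigma}{\eta\sqrt T}\right).
$$
*In particular, under interpolation, with $T\ge d^3$ and $\eta=(d^3/T)^{1/14}$,*
$$\mathbb E[f(\bar w_T)-f^*]\le C\,d^{5/7}\,T^{-4/7}.$$

The proof is in Appendix B. The usual analysis pays for the growth of the preconditioner through $\operatorname{tr}A_T$, which can be of order $\sqrt T$. But what matters is the size of $A_T$ in the direction of the error $z-w^*$, and
$$\|z-w^*\|_{A_T}^2\le\Big(1+\sum_k|\langle g_k,z-w^*\rangle|\Big)^{1/2}.$$
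We show that the sum is small whenever $z$ has small loss and the method has small regret against both $z$ and $w^*$. Thus the preconditioner stays small in the directions along which progress is still needed. This reduces the regret, which closes a self-bounding inequality.

The same step-size still gives convergence when $\sigma>0$. Some assumption on $\sigma$ is needed for the faster rate, since $T^{-1/2}$ is optimal for general stochastic problems in one dimension (Nemirovski & Yudin, 1983).

### 3.2 The exponent is exact

**Theorem 2.** *For every $\gamma>0$, there are $d$ and $T_0$ with the following property. For all $T\ge T_0$, $\eta>0$ and $\epsilon\in(0,1]$, there are an interpolating problem in dimension at most $d$, a starting point and a subgradient oracle for which (1) satisfies*
$$\mathbb E[f(\bar w_T)-f^*]\ge T^{-4/7-\gamma}.$$

In the construction (Appendix C.2), one late step raises the loss. The preconditioner then grows along a chain of coordinates, and each link holds the loss at that level for longer than the previous one. The construction uses a lower-dimensional set $X$ and the oracle's freedom at points of non-differentiability.

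## 4 Limits of step-size adaptation for SGD

SGD takes the step $w_k-\eta_kg_k$, followed by a Euclidean projection if there is a constraint. The next result holds for all step-size sequences at once. It therefore covers line-searches, Polyak step-sizes and scalar AdaGrad.

**Theorem 3.** *Let $T\ge1$, $d=2$ and $n=1$.*

*(a) There are a problem and an oracle such that, for all $\eta_1,\eta_2,\ldots\ge0$, every convex combination of the first $T$ iterates of projected SGD has error at least $1/(16\sqrt T)$.*

*(b) There are a 1-Lipschitz convex function on $\mathbb R^2$, an oracle and a starting point at distance 1 from the minimizer such that, for all $\eta_1,\eta_2,\ldots\ge0$, each of the first $T$ iterates of unprojected SGD has error at least $1/(28\sqrt T)$.*

The proof is in Appendix C.1. In both examples the solution lies at the tip of a narrow wedge. Short steps make little progress, and long steps push the iterate back toward the wide end. On the problem in (a), Theorem 1 gives AdaGrad an error of $O(T^{-4/7})$.

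## 5 Convergence with adaptive step-sizes

To avoid the mechanism of Theorem 2, we use the dual-averaging form of AdaGrad (Duchi et al., 2011), anchored at the output of the previous stage. Chen et al. (2018) used such restarts under growth conditions. We need no growth condition. The proofs for this section are in Appendix D.

> **Algorithm 1: one stage**, with anchor $z$, length $m$ and parameters $\eta,\epsilon,\rho$.
>
> Set $w=z$, $S=0$ and $G=\epsilon^2I$. For $k=1,\dots,m$:
>
> 1. Record $\hat w_k=w$, draw $i_k$, and set $b=1$.
> 2. While $b>0$:
>    - obtain $h\in\partial f_{i_k}(w)$, and set $\lambda=\min\{b,\ \rho/\|G^{-1/2}h\|\}$ and $g=\lambda h$;
>    - set $b\leftarrow b-\lambda$, $\ S\leftarrow S+g$ and $G\leftarrow G+gg^\top$;
>    - set $w\leftarrow\arg\min_{v\in X}\ \eta\langle S,v\rangle+\frac12\|v-z\|^2_{G^{1/2}}$.
>
> Return $\hat w_k$ for a uniformly random $k$.

We take $\lambda=b$ if $h=0$. Each stage is twice as long as the previous one. We write $z_T$ for the current anchor after $T$ subgradient evaluations in total.

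### 5.1 AdaGrad with restarts

When $\rho=\infty$, each sample is used once, and a stage is ordinary dual-averaging AdaGrad. Call $\kappa\ge1$ an *effective dimension* if every stage satisfies
$$\mathbb E\operatorname{tr}\Big(\sum_{k\le m}g_kg_k^\top\Big)^{1/2}\le\sqrt{\kappa m}.$$
The choice $\kappa=d$ is always valid. For linear or kernel models $f_i(w)=\ell_i(\langle a_i,w\rangle)$, with $\ell_i$ 1-Lipschitz and $\|a_i\|\le1$, we may take $\kappa=\max\{1,(\operatorname{tr}\Sigma^{1/2})^2\}$, where $\Sigma=\mathbb E_i[a_ia_i^\top]$. This follows from $g_kg_k^\top\preceq a_{i_k}a_{i_k}^\top$ and Jensen's inequality.

**Theorem 4.** *With $m=1,2,4,\ldots$, $\rho=\infty$, $\epsilon=1$ and $\eta=(\kappa m)^{-1/6}$,*
$$
\mathbb E[f(z_T)-f^*]\le C\left(\frac{\kappa^{1/3}}{T^{2/3}}+\frac{\kappa^{1/6}\sigma}{T^{1/3}}\right).
$$

This bound does not involve the number of parameters, so it remains informative when $d\gg T$.

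### 5.2 AdaGrad with a splitting search

For finite $\rho$, the inner loop chooses the largest weight for which the preconditioned gradient has norm at most $\rho$. It then re-evaluates the same loss, as a stochastic line-search does, until the weights sum to one. Every example therefore receives the same total weight.

The rule combines update clipping (Shazeer & Stern, 2018) with splitting an example's weight (Karampatziakis & Langford, 2011). Self-normalized rank-one updates also appear in space dilation (Shor, 1985) and in Cai et al. (2026).

We use the parameters
$$\Lambda_m=5d\log(1+m),\qquad \rho=\sqrt{\Lambda_m/m},\qquad \eta=64\rho,\qquad \epsilon=m^{-2}, \tag{2}$$
starting from the smallest power of two $m_0$ with $\Lambda_{m_0}\le m_0$. Each stage then costs at most $3m$ subgradient evaluations.

**Theorem 5.** *With the parameters (2),*
$$\mathbb E[f(z_T)-f^*]\le C\,\frac{d\log(1+T)}{T}+\sigma^2 .$$

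No method that draws $T$ uniform samples has a better exponent under interpolation. Take $X=[0,1]$ and $n=2T$, let $f_1$ be either $|x|$ or $|1-x|$, and let the other losses vanish. With probability at least $1/2$, $f_1$ is never drawn. The two possible objectives sum to $1/n$, so one of them has expected error at least $1/(8T)$.

### 5.3 Smooth losses

Suppose that each $f_i$ is $L$-smooth and that $w^*$ minimizes each $f_i$ over $\mathbb R^d$. This is the interpolation setting of Vaswani et al. (2020). We may then take $B=LD$.

**Theorem 6.** *In this setting, the algorithm of Theorem 5 satisfies*
$$\mathbb E\sqrt{f(z_T)-f^*}\le C\,\frac{d\sqrt{nL}\,D\log(1+T)}{T}.$$
*Hence $f(z_T)-f^*=\tilde O(nd^2LD^2/T^2)$ with probability at least $0.9$.*

The dependence $n/T^2$ is that of accelerated variance reduction (Allen-Zhu, 2017), which has no factor of $d$. Here it is obtained without momentum or full gradients. The factor $n$ cannot be removed, as the preceding example shows when its losses are squared.

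## 6 Discussion

Under interpolation, AdaGrad has a better worst-case exponent than SGD with any step-sizes, and a splitting search makes that exponent optimal. The gain appears only in sufficiently long runs. Our bounds fall below $T^{-1/2}$ when $T\gg d^{10}$ in Theorem 1, when $T\gg\kappa^2$ in Theorem 4, and when $T\gg d^2\log^2T$ in Theorem 5.

The results concern the full-matrix preconditioner, and we make no claim for diagonal methods. We also do not treat composite objectives, where a proximal term can keep AdaGrad's rate close to $T^{-1/2}$ (Bojovic et al., 2026). Whether an Armijo rule can replace the splitting search remains open.

---

# Supplementary material

## Organization of the Appendix

- A. Setup and lemmas
- B. Proof for constant step-size AdaGrad (Theorem 1)
- C. Proofs of the lower bounds (Theorems 3 and 2)
- D. Proofs for adaptive step-sizes (Theorems 4, 5 and 6)

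## A Setup and lemmas

We subtract constants so that $f_i^*=0$. Then $0\le f_i\le1$ on $X$ and $f^*=\sigma^2$.

The matrix square root is operator monotone, so $\Delta_t:=A_t-A_{t-1}\succeq0$. Since $\|A_tv\|=\|v\|_{G_t}$, the Cauchy–Schwarz inequality gives
$$\|v\|_{A_t}^2\le\|v\|_{G_t}\qquad\text{whenever }\|v\|\le1. \tag{3}$$

The first lemma is standard (Duchi et al., 2011).

**Lemma 1.** *Let $q_t=\|g_t\|^2_{A_t^{-1}}$. Then $\operatorname{tr}\Delta_t\le q_t$, and for every set of indices $J$,*
$$\sum_{t\in J}q_t\le2\operatorname{tr}\Big(\sum_{t\in J}g_tg_t^\top\Big)^{1/2}\le2\sqrt{d|J|}.$$

*Proof.* We have $q_t=\operatorname{tr}A_t-\operatorname{tr}(A_t^{-1}G_{t-1})\ge\operatorname{tr}\Delta_t$, because $A_t^{-1}\preceq A_{t-1}^{-1}$. Concavity of $G\mapsto\operatorname{tr}G^{1/2}$ gives $q_t\le2\operatorname{tr}\Delta_t$.

Deleting the gradients outside $J$ can only increase the remaining $q_t$. After deleting them, telescope and apply $\sqrt{\epsilon^2+x}-\epsilon\le\sqrt x$ to each eigenvalue. The last inequality is Cauchy–Schwarz. ∎

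For a run with $g_t=\lambda_th_t$, where $h_t\in\partial f_{i_t}(w_t)$ and $\lambda_t\ge0$, define
$$R(z)=\sum_t\langle g_t,w_t-z\rangle,\qquad F(z)=\sum_t\lambda_tf_{i_t}(z).$$
Fast rates for Newton-type methods use the sign of $\langle g_t,w_t-w^*\rangle$ (van Erven & Koolen, 2016). We need a version in which all the gradients are tested against one fixed direction.

**Lemma 2 (Two comparators).** *For every $z\in X$,*
$$\sum_t|\langle g_t,z-w^*\rangle|\le R(z)+R(w^*)+2F(z)+2F(w^*).$$

*Proof.* For $v\in X$, let $r_t(v)=\langle g_t,w_t-v\rangle+\lambda_tf_{i_t}(v)$. By convexity, $r_t(v)\ge\lambda_tf_{i_t}(w_t)\ge0$. Moreover,
$$\langle g_t,z-w^*\rangle=r_t(w^*)-r_t(z)+\lambda_tf_{i_t}(z)-\lambda_tf_{i_t}(w^*).$$
Bound the absolute value by the sum of these four non-negative quantities, and sum over $t$. ∎

## B Proof for constant step-size AdaGrad

We use the theorem of Kiefer & Wolfowitz (1960) in the following form. For a finite set $U\subset\mathbb R^d$, there is a probability vector $\pi$ on $U$ such that $uu^\top\preceq d\sum_{v\in U}\pi(v)vv^\top$ for every $u\in U$.

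**Lemma 3.** *For a run of (1), $Z=\sup_{z\in X}(F(z)-2Tf(z))_+$ satisfies $\mathbb EZ\le4+d\log(3T)$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{F(z)-2Tf(z)}\le1$ for each fixed $z$. The set $X$ has a $(1/T)$-net of size at most $(3T)^d$, and $F-2Tf$ is $3T$-Lipschitz on $X$. Hence $\mathbb Ee^Z\le e^3(1+(3T)^d)$. Apply Jensen's inequality. ∎

*Proof of Theorem 1.* Let $u_k=w_k-w^*$, and define
$$P=\|u_1\|_{A_0}^2+\sum_{k=1}^T\|u_k\|_{\Delta_k}^2,\qquad Q=\frac P{2\eta}+\eta\sqrt{dT},\qquad r=\mathbb EQ.$$

**Step 1: regret against every comparator.** The update is a projection in the $A_k$-norm, so for $z\in X$,
$$2\eta\langle g_k,w_k-z\rangle\le\|w_k-z\|_{A_k}^2-\|w_{k+1}-z\|_{A_k}^2+\eta^2q_k.$$
Summing and using Lemma 1,
$$2\eta R(z)\le\|w_1-z\|^2_{A_0}+\sum_k\|w_k-z\|^2_{\Delta_k}+2\eta^2\sqrt{dT}.$$
Put $y(z)=\|z-w^*\|_{G_T}$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and (3), we obtain
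$$R(w^*)\le Q,\qquad R(z)\le2Q+y(z)/\eta. \tag{4}$$
By convexity, $\mathbb E\sum_k(f(w_k)-f^*)\le r$, so it suffices to bound $r/T$. Lemma 1 gives $P\le1+2\sqrt{dT}$, and hence the classical bound
$$r\le3\sqrt{dT}/\eta. \tag{5}$$

**Step 2: the metric is small at good points.** Since $|\langle g_k,z-w^*\rangle|\le1$, Lemma 2 and (4) give
$$y(z)^2\le1+3Q+y(z)/\eta+2F(z)+2F(w^*).$$
This holds for all $z\in X$ on every run. Fix a deterministic $\phi>0$. Call $k$ *good* if $f(w_k)-f^*\le\phi$, and *bad* otherwise. For good $k$, solving the quadratic inequality gives
$$y(w_k)\le Y:=\frac1\eta+\sqrt{1+3Q+4T\phi+8T\sigma^2+4Z}.$$

**Step 3: good iterations.** Apply the Kiefer–Wolfowitz theorem to $U=\{u_k:k\text{ good}\}$. Since $\Delta_k\succeq0$ and $\sum_k\Delta_k\preceq A_T$, inequality (3) yields
$$\sum_{k\text{ good}}\|u_k\|^2_{\Delta_k}\le d\sum_{v\in U}\pi(v)\|v\|_{A_T}^2\le dY.$$

**Step 4: bad iterations.** Let $J$ be the set of bad indices. Then $\mathbb E|J|\le r/\phi$. By Lemma 1,
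$$\mathbb E\sum_{k\in J}\|u_k\|^2_{\Delta_k}\le\mathbb E\sum_{k\in J}q_k\le2\sqrt{dr/\phi}.$$

**Step 5: self-bounding.** Steps 3 and 4 and Jensen's inequality give
$$2\eta r\le1+\frac d\eta+d\sqrt{1+3r+4T\phi+8T\sigma^2+4\mathbb EZ}+2\sqrt{\frac{dr}\phi}+2\eta^2\sqrt{dT}.$$
Choose $\phi=\sqrt{r/(dT)}$. By Lemma 3,
$$r\le C\left(\frac d{\eta^2}+\frac{d\sqrt r}\eta+\frac{d^{3/2}\sqrt{\log(3T)}}\eta+\frac{d^{3/4}(Tr)^{1/4}}\eta+\frac{d\sigma\sqrt T}\eta+\eta\sqrt{dT}\right).$$
Solving for $r$ according to which term is largest,
$$r\le C\max\left\{\frac{d^2}{\eta^2},\ \frac{d^{3/2}\sqrt{\log(3T)}}\eta,\ \frac{dT^{1/3}}{\eta^{4/3}},\ \frac{d\sigma\sqrt T}\eta,\ \eta\sqrt{dT}\right\}.$$
If the first entry is the maximum, combine it with (5):
$$r\le C(d^2/\eta^2)^{1/3}(\sqrt{dT}/\eta)^{2/3}=CdT^{1/3}\eta^{-4/3}.$$
If the second entry is the maximum, its geometric mean with (5) gives
$$r\le Cd\,(T\log(3T))^{1/4}/\eta\le CdT^{1/3}\eta^{-4/3}.$$
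Both entries can therefore be dropped. Dividing by $T$ proves the theorem. ∎

## C Proofs of the lower bounds

### C.1 SGD

*Proof of Theorem 3.* Let $(x,y)$ be an iterate and $(x',y')$ the next one. Put $\zeta=\operatorname{sign}(x)$, with $\operatorname{sign}(0)=1$, and $s=\eta_k/2$.

(a) Let $\theta=1/(2\sqrt T)$ and
$$X=\{(x,y):|x|\le\theta y,\ y\le\tfrac12\},\qquad f=\tfrac12(|x|+\theta y),\qquad w_1=(0,\tfrac12).$$
Then $f^*=0$. The oracle returns $(\zeta,\theta)/2$.

If $y'<1/2$, the direction $(-\zeta\theta,1)$ is feasible at $(x',y')$. It is orthogonal to the subgradient, so optimality of the projection gives
$$y'-y\ge\zeta\theta(x'-x)\ge-\theta^2(y+y').$$
Thus $y'\ge(1-2\theta^2)y$, which also holds if $y'=1/2$. The first $T$ iterates therefore have $y\ge1/4$. On their convex hull, $f\ge\theta/8$.

(b) Let $\theta=1/(7\sqrt T)$ and
$$f=\tfrac12\max\{|x|/2+\theta y,\ |x|-2\theta y\},\qquad w_1=(0,1).$$
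Twice the first expression plus the second equals $2|x|$, so $f\ge0=f(0)$. The oracle returns the gradient of an active piece, using the sign $\zeta$. Consider $\Phi=y+2\theta|x|$.

- For the second piece, $y'=y+2\theta s$ and $|x'|\ge|x|-s$. Hence $\Phi'\ge\Phi$.
- For the first piece, $|x|\le6\theta y$, $y'=y-\theta s$ and $|x'|\ge s/2-|x|$. Hence $\Phi'\ge\Phi-4\theta|x|\ge(1-24\theta^2)\Phi$.

So $\Phi\ge1/2$ for $T$ iterations, and $f\ge\theta\Phi/2\ge\theta/4$. ∎

### C.2 Constant step-size AdaGrad

*Proof of Theorem 2.* We may assume $\gamma\le1/14$. We treat three ranges of $\eta$.

**Large steps: $\eta\ge T^{-1/14}$.** Take $n=1$, $X=[0,1]$ and $f=|x|$, with subgradient $-1$ at $0$. Before projection, each step has length at least $s=\min\{1,\eta/\sqrt{1+T}\}$. An iterate in $(0,s)$ is followed by $0$, and $0$ is followed by an iterate of size at least $s$. Hence $f(\bar w_T)\ge s\lfloor T/3\rfloor/T=\Omega(T^{-4/7})$.

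**Small steps: $\eta\le T^{-3/14}$.** Take $X=[0,1]$, $w_1=1$ and $n=\lceil16T^{4/7}\rceil$. Let $f_1=x$, and let the other losses vanish. After $h$ draws of $f_1$, the iterate has moved at most $2\eta\sqrt h$. In expectation this is at most $2\eta\sqrt{T/n}\le1/2$. Hence $\mathbb Ef(\bar w_T)\ge1/(2n)$.

**Intermediate steps: $T^{-3/14}<\eta<T^{-1/14}$.** Fix an integer $p$ with $120/(7(3p+41))\le\gamma$. Asymptotic notation below refers to $T\to\infty$, with constants depending only on $p$. Set
$$K=\lfloor T^{5/(7(3p+41))}\rfloor,\qquad \phi=T^{-2/7},\qquad a=K^{-5},\qquad N_j=K^{3j+17},$$
$$r_0^2=\eta\phi N_2,\qquad r_j^2=\eta\phi K^{11}\sqrt{N_j}\quad(1\le j\le p).$$
These choices give
$$K^{24}\le T^\gamma,\qquad N_p\asymp T^{5/7}K^{-24},\qquad \phi\le K^{-96},\qquad \phi^2\le r_0^2\le\eta^2/K,\qquad r_j^2\le1/K. \tag{6}$$

*The problem.* Use coordinates $(x_0,\dots,x_p,s_1,\dots,s_p,c)$, so that $d=2p+2$. Let $X$ be the simplex of points
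$$x_j=r_j\xi_j,\qquad s=0,\qquad c=\phi\Big(\xi_0-\frac1{2p}\sum_{j=1}^p\xi_j\Big),\qquad 1\ge\xi_0\ge\dots\ge\xi_p\ge0.$$
For large $T$, its diameter is at most one. On $X$ we have $\phi\xi_0/2\le c\le\phi$.

Let $v_j=a\,e_{x_j}+\sqrt{1-a^2}\,e_{s_j}$ and $n'=\lfloor T/(8N_p)\rfloor$. The losses are:

- one *rare* loss $\max\{0,\langle v_j,w\rangle\}$ for each $1\le j\le p$;
- $n'$ *driver* losses $\max\{0,c\}$;
- $n'$ *idle* losses $\max\{0,-x_0,s_1,\dots,s_p\}$.

All are convex, 1-Lipschitz and minimized at the origin. Their number is $n=2n'+p\asymp K^{24}/\phi$. We start at $w_1=0$.

*The oracle.* During the first $\lfloor T/2\rfloor$ iterations, the oracle returns $v_j$ on the first $N_j$ draws of the $j$-th rare loss, and $0$ otherwise. The iterate stays at the origin, since $\langle v_j,\cdot\rangle\ge0$ on $X$.

The oracle then returns $0$ until the next idle draw, at which it returns $-e_{x_0}$. Call this step the *kick*. By (6), the derivative in $\xi_0$ of the objective in (1) is at most $-\eta r_0+\sqrt2r_0^2+\phi^2<0$. Thus $\xi_0=1$ after the kick.

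From then on, rare losses return $v_j$ and drivers return $e_c$. Idle losses return $0$, except in the bursts below. Stage $j=1,\dots,p$ has two parts. Let $\theta$ be the value of $\xi_{j-1}$ at its start.

1. *Waiting* lasts until $\xi_j\ge\theta-K^{-1/4}$, or for $K^2N_j$ steps if that comes first.
2. In the *burst*, the next $N_j$ idle draws return $e_{s_j}$.

Stage $p+1$ consists of $N_{p+1}$ further steps. All returned vectors are valid subgradients.

*The good event.* With probability $1-o(1)$, the following hold.

- Each rare loss is drawn at least $N_p$ times in the first $\lfloor T/2\rfloor$ iterations, and the kick occurs before time $2T/3$.
- At least a third of the $K^2N_j$ draws following the start of stage $j$ are drivers.
- Burst $j$ takes at most $3N_j$ steps.
- For each $j\le p+1$, the first $2K^2N_j$ steps after the kick contain at most $\phi N_j$ rare draws.

The first three follow from the law of large numbers, applied after stopping times. The fourth follows from Markov's inequality, as the expected count is $O(\phi N_jK^{-22})$. We work on this event. Stage $j$ then ends within $2K^2N_j=o(T)$ steps of the kick.

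*The metric.* The matrices $G$ and $A$ are block diagonal, with blocks $x_0$, $c$ and $(x_i,s_i)$. Put $\omega_i=r_i^2A_{x_ix_i}$. For $w,z\in X$,
$$\|w-z\|_A^2=\sum_i\omega_i(\xi_i(w)-\xi_i(z))^2+A_{cc}(c(w)-c(z))^2 .$$
These weights never decrease. During stage $j$ they have four properties.

**(W1)** *For $i\ge j$, before burst $i$, we have $\omega_i\asymp\eta\phi KN_i$.* The block of $G$ is $\epsilon^2I+Nv_iv_i^\top$ with $N_i\le N\le2N_i$. Hence $a^2\sqrt N\le A_{x_ix_i}\le a^2\sqrt N+1$, and $a^2\sqrt N\ge1$.

**(W2)** *We have $\omega_{j-1}\ge\eta\phi K^3N_j/\sqrt2$.* For $j=1$, this follows from $\omega_0\ge r_0^2$. For $i=j-1\ge1$, the block of $G$ dominates
$$N_i(v_iv_i^\top+e_{s_i}e_{s_i}^\top)\succeq\tfrac12a^2N_i\,e_{x_i}e_{x_i}^\top.$$
Operator monotonicity gives $A_{x_ix_i}\ge a\sqrt{N_i/2}$.

**(W3)** *We have $\sum_{i\le j-2}\omega_i+\phi^2A_{cc}=O(\eta\phi N_j)$.* For $1\le i\le j-2$, the vector $v_i$ has been returned at most $N_i+\phi N_j\le2N_{j-2}$ times. Thus $A_{x_ix_i}\le G_{x_ix_i}^{1/2}=O(a\sqrt{N_{j-2}})$, and $r_i\le r_{j-2}$. The other terms are controlled by $\omega_0\le\sqrt2\eta\phi N_2$, $A_{cc}\le\sqrt{1+2K^2N_j}\le N_j$ and $\phi\le\eta$.

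**(W4)** *Each $\omega_i$ with $i\ge j-1$ changes by a factor $1+o(1)$, apart from $\omega_j$ during its burst.* Rare draws enlarge these blocks by a factor of at most $1+\phi K^3$ in the semidefinite order. The block $x_0$ is constant.

*A distance inequality.* Consider a window within stage $j$. Let $w^0$ be its initial point and $w^t$ the point after $t$ steps. Fix $z\in X$, and define
$$V_t=\|w^t-z\|^2_{A^t},\qquad \Pi_t=\prod_{i\ge j-1}\omega_i^t/\omega_i^0\ \ge1,$$
where superscripts denote time within the window. Optimality in (1) gives
$$V_t\le\|w^{t-1}-z\|_{A^t}^2+2\eta\langle g^t,z-w^t\rangle.$$
The first term is at most $(\Pi_t/\Pi_{t-1})V_{t-1}$ plus the increase of the quantity in (W3). The inner product is zero for idle draws and at most one for rare draws. Dividing by $\Pi_t$ and summing,
$$\frac{V_t}{\Pi_t}\le V_0+O(\eta\phi N_j)+2\eta\sum_{\substack{\tau\le t\\ \text{driver}}}\frac{c(z)-c(w^\tau)}{\Pi_\tau}. \tag{7}$$

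*Waiting brings $\xi_j$ up.* Choose $z$ with $\xi_i(z)=\theta$ for $i\le j$ and $\xi_i(z)=\xi_i(w^0)$ for $i>j$. By (W1), (W3) and (W4), $V_0=O(\eta\phi KN_j)$ and $\Pi_t\le2$. Inequality (7) gives $V_t=O(\eta\phi K^2N_j)$ while waiting. By (W1) and (W2), $\xi_{j-1}$ and all $\xi_i$ with $i>j$ therefore move by $O(K^{-1/2})$.

On $X$, with equality at $z$,
$$\frac c\phi\ge\Big(1-\frac{j-1}{2p}\Big)\xi_{j-1}-\frac1{2p}\sum_{i\ge j}\xi_i.$$
Suppose that $\xi_j<\theta-K^{-1/4}$ for all $K^2N_j$ steps. Then $c(w^\tau)-c(z)\ge\phi K^{-1/4}/(4p)$ throughout. The right side of (7) is at most
$$O(\eta\phi KN_j)-\Omega(\eta\phi K^{7/4}N_j)<0,$$
a contradiction. So waiting ends with $\xi_j\ge\theta-K^{-1/4}$.

*The burst keeps $\xi_j$ up.* Apply (7) to the burst with $z=w^0$. It gives $V_t=O(\eta\phi N_j)\Pi_t$, where $\Pi_t\le2\omega_j^t/\omega_j^0$. By (W1),
$$(\xi_j(w^t)-\xi_j(w^0))^2\le V_t/\omega_j^t=O(1/K).$$
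By induction on the stages, $\xi_p=1-o(1)$ at the end of stage $p$.

*Conclusion.* In stage $p+1$, inequality (7) with $z=w^0$ gives $V_t=O(\eta\phi N_{p+1})$. By (W2), $\xi_0\ge\xi_p\ge1/2$ throughout this stage. Hence $c\ge\phi/4$ for $N_{p+1}$ iterations. Since $c\ge0$ and $f\ge c/3$ on $X$,
$$f(\bar w_T)\ge\frac{\phi N_{p+1}}{12T}\asymp T^{-4/7}K^{-21}.$$
This holds with probability $1-o(1)$. As $K^{24}\le T^\gamma$, the theorem follows. ∎

## D Proofs for adaptive step-sizes

Fix a stage with anchor $z$ and output $z^+$. Number its inner steps $t=1,\dots,M$, and use $R$ and $F$ from Appendix A. Each sample has total weight one, so $F(v)=\sum_{k\le m}f_{i_k}(v)$. Define
$$y=\|z-w^*\|_{G_M},\qquad \bar F=F(z)+F(w^*),\qquad \Gamma=\frac\eta2\sum_t\|g_t\|^2_{A_{t-1}^{-1}}.$$
Let $e=\mathbb Ef(z)-f^*$ and $e^+=\mathbb Ef(z^+)-f^*$. The anchor is independent of the stage's samples, and $\hat w_k$ is independent of $i_k$. Therefore
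$$\mathbb E\bar F=me+2m\sigma^2,\qquad me^+=\mathbb E\Big[\sum_kf_{i_k}(\hat w_k)-F(w^*)\Big]. \tag{8}$$

We recall the dual-averaging bound of Duchi et al. (2011). Let $\Psi_t(v)=\langle S_t,v\rangle+\|v-z\|^2_{A_t}/(2\eta)$. Strong convexity and $A_t\succeq A_{t-1}$ give
$$\min_X\Psi_t\ge\min_X\Psi_{t-1}+\langle g_t,w_t\rangle-\frac\eta2\|g_t\|^2_{A_{t-1}^{-1}}.$$
Summing gives $R(v)\le\|v-z\|_{A_M}^2/(2\eta)+\Gamma$. By (3),
$$R(z)\le\Gamma,\qquad R(w^*)\le\frac y{2\eta}+\Gamma. \tag{9}$$

### D.1 Restarts

*Proof of Theorem 4.* Put $H=\eta^{-2}=(\kappa m)^{1/3}\ge1$. Since $\epsilon=1$, we have $G_t\preceq2G_{t-1}$, and so $A_{t-1}^{-1}\preceq\sqrt2A_t^{-1}$. Lemma 1 gives $\mathbb E\Gamma\le2\eta\sqrt{\kappa m}=2H$.

By Lemma 2 and (9), $y^2\le1+2\Gamma+2\bar F+y/(2\eta)$. Solving for $y$ and substituting in (9),
$$R(w^*)\le\Gamma+\frac H4+\frac12\sqrt{H(1+2\Gamma+2\bar F)}.$$
By convexity, (8) and Jensen's inequality,
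$$me^+\le\frac94H+\frac12\sqrt{H(5H+2me+4m\sigma^2)}\le4H+\frac{me}4+\sigma\sqrt{Hm}.$$
Thus $e^+\le e/4+b_m$, where $b_m=4H/m+\sigma\sqrt{H/m}$. We have $b_{m/2}\le2b_m$, and the initial error is at most $1\le b_1$. Induction gives $e^+\le2b_m$. The last completed stage has $m\ge T/4$, which proves the claim. ∎

### D.2 The splitting search

We state a general proposition, derive both theorems from it, and then prove it.

**Proposition 1.** *With the parameters (2), every run of a stage satisfies:*

1. *$M\le3m$;*
2. *$R(w^*)\le\frac1m+64\rho^2\sum_t\|g_t\|+\frac1{63}\bar F$;*
3. *$f_{i_t}(w_t)-f_{i_t}(w_{t+1})\le65\rho^2\|h_t\|$ at each inner step, where $i_t$ is the sample in use.*

Let $I_k$ be the set of inner steps for sample $k$, and put $W=\sum_t\lambda_tf_{i_t}(w_t)$. By convexity, $W\le R(w^*)+F(w^*)$.

*Proof of Theorem 5.* By part 3, $f_{i_k}(\hat w_k)\le f_{i_k}(w_t)+65\rho^2|I_k|$ for every $t\in I_k$. Average with the weights $\lambda_t$ and sum over $k$. By part 1,
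$$\sum_kf_{i_k}(\hat w_k)\le W+195\Lambda_m.$$
Since $\sum_t\|g_t\|\le m$, part 2 and (8) give
$$e^+\le\frac e{63}+260\frac{\Lambda_m}m+\frac{\sigma^2}{31}.$$
By minimality of $m_0$, we have $\Lambda_{m_0}/m_0>1/2$. The initial error is at most one, so induction gives $e^+\le520\Lambda_m/m+\sigma^2$.

By part 1, the last completed stage has $T/12\le m\le T$. If no stage has been completed, then $T<3m_0$. In that case $d\log(1+T)/T\ge1/30$, and the bound is trivial. ∎

*Proof of Theorem 6.* Normalize $L=D=B=1$. Smoothness gives $\|\nabla f_i\|^2\le2f_i$, so $\sum_t\|g_t\|\le\sqrt{2mW}$. Since $F(w^*)=0$, part 2 gives
$$W\le\frac1m+64\rho^2\sqrt{2mW}+\frac{F(z)}{63}.$$
The middle term is at most $W/2+4096\rho^4m$. Consequently,
$$\mathbb E[W/m\mid z]\le C\Lambda_m^2/m^2+f(z)/31. \tag{10}$$

By part 3, one inner step decreases $\sqrt{f_{i_t}}$ by at most $65\sqrt2\rho^2\le92\rho^2$. Comparing $\hat w_k$ with the point of smallest loss in $I_k$,
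$$\sqrt{f_{i_k}(\hat w_k)}\le\alpha_k+\beta_k,\qquad \alpha_k^2=\sum_{t\in I_k}\lambda_tf_{i_k}(w_t),\qquad \beta_k=92\rho^2|I_k|.$$
Given the past, $\alpha_k$ and $\beta_k$ are functions of the uniform index $i_k$. Minkowski's inequality gives
$$\sqrt{f(\hat w_k)}\le(\mathbb E_{i_k}\alpha_k^2)^{1/2}+(\mathbb E_{i_k}\beta_k^2)^{1/2}\le(\mathbb E_{i_k}\alpha_k^2)^{1/2}+\sqrt n\,\mathbb E_{i_k}\beta_k.$$
Average over $k$, and use Jensen's inequality, (10) and part 1:
$$\mathbb E\big[\sqrt{f(z^+)}\mid z\big]\le\tfrac15\sqrt{f(z)}+C\sqrt n\,\Lambda_m/m.$$
The induction and the count of evaluations from the preceding proof give the bound in expectation. Markov's inequality gives the bound in probability. ∎

*Proof of Proposition 1.* Every inner step satisfies $\|A_{t-1}^{-1}g_t\|\le\rho\le1$.

**Part 1.** Equality holds at every step except possibly the last one for each sample. A step with equality multiplies $\det G$ by $1+\rho^2\ge e^{\rho^2/2}$. Since $\sum_t\|g_t\|^2\le m$, at all times
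$$\log\det(G/\epsilon^2)\le d\log(1+m^5)\le\Lambda_m.$$
There are therefore at most $2\Lambda_m/\rho^2=2m$ such steps, and at most $m$ others.

**Part 2.** Let $u=z-w^*$. The search ensures that
$$|\langle g_t,u\rangle|\le\|A_{t-1}^{-1}g_t\|\,\|A_{t-1}u\|\le\rho y.$$
Since $\epsilon\|u\|\le y$ and $\|u\|\le1$,
$$y^2=\epsilon^2\|u\|^2+\sum_t\langle g_t,u\rangle^2\le\epsilon y+\rho y\sum_t|\langle g_t,u\rangle|.$$
Lemma 2 and (9) now give $y\le\epsilon+\rho(\Gamma+R(w^*)+2\bar F)$. Substituting in (9), with $\eta=64\rho$,
$$127R(w^*)\le\epsilon/\rho+129\Gamma+2\bar F.$$
The claim follows from $\epsilon/\rho\le1/m$ and $\Gamma\le\frac12\eta\rho\sum_t\|g_t\|=32\rho^2\sum_t\|g_t\|$.

**Part 3.** Write $A,w$ for the values before the step and $A',w'$ for those after it. Let $\Delta=A'-A$. Then $A'\Delta+\Delta A=gg^\top$. If $\nu$ is a unit eigenvector of $A'$ with eigenvalue $\alpha$, this identity gives
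$$\langle\nu,\Delta v\rangle=\langle\nu,g\rangle\,\langle(\alpha I+A)^{-1}g,v\rangle .$$
We have $\|(\alpha I+A)^{-1}g\|\le\|A^{-1}g\|\le\rho$. Summing over an eigenbasis of $A'$,
$$\|\Delta v\|_{A'^{-1}}\le\rho\|v\|\,\|g\|_{A'^{-1}}.$$
Adding the optimality conditions for $w$ and $w'$ gives
$$\|w-w'\|_{A'}^2\le\langle\eta g+\Delta(w-z),\,w-w'\rangle.$$
Hence $\|w-w'\|_{A'}\le(\eta+\rho)\|g\|_{A'^{-1}}$, and
$$\langle g,w-w'\rangle\le65\rho\,\|g\|^2_{A'^{-1}}\le65\rho\,\|g\|_{A^{-1}}^2\le65\rho^2\|g\|.$$
Divide by $\lambda>0$ and use $f_i(w)-f_i(w')\le\langle h,w-w'\rangle$. ∎
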